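\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\asep}{\alpha_{\mathrm{sep}}}
\newcommand{\acau}{\alpha_{\mathrm{cau}}}
\newcommand{\aall}{\alpha_{\mathrm{all}}}

\begin{document}

\title{Extended Multi-Version Coding: When Replication Is Optimal, and
Near-Exact Costs for Causal Separate Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider extended multi-version coding of long messages, with $v$ versions
and a client that contacts $c$ out of $n$ servers. For $n\geq 2c$, we prove
that replication is exactly optimal among all codes once $v\geq 8c$, whereas a
new code beats it whenever $v\leq 1.691c-1$. For codes that are causal and
encode the versions separately, replication is optimal from $v\geq 1.7c$ on.
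In this class we also determine the optimal storage cost for all $n$, $c$ and
$v$, up to an additive $1/105+1/c$. The answer is a staircase defined by greedy
Egyptian fractions.
\end{abstract}

\section{Introduction}

A storage system has $n$ servers, and a message has $v$ successive versions,
each an arbitrary string of $B$ bits. The set $P$ of versions that have arrived
at a server is its \emph{profile}. Server $i$ stores a function $\varphi_{i,P}$
of these versions, which takes at most $2^A$ values. A client reads the profiles
and the contents of any $c\leq n$ servers. If the $c$ profiles have a version in
common, the client must output, without error, the value of the latest common
version or of a later one. The \emph{storage cost} is $A/B$. This is the
extended multi-version coding problem of Wang and Cadambe~\cite{WC14b,WC18},
which relaxes their original problem~\cite{WC14a}. \emph{Replication}, where
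each server keeps its latest version in full, has cost one. The question is how
much coding can save.

Khabbazian~\cite{Kh15} gave the lower bound $\frac{v}{c+v-1}$. Wang and
Cadambe~\cite{WC18} proved it for arbitrary codes with $n\geq c+v-1$, as
$B\to\infty$. Storing one MDS symbol of the latest version costs
$1/\lceil c/v\rceil$, which meets the bound when $v$ divides $c-1$~\cite{Kh15}.
This \emph{latest-only} scheme has since been used to emulate shared
memory~\cite{ZM18}. The code of~\cite{WC18} refines it, but still has cost one
when $v>c\geq 2$. The case $v\nmid c-1$ is left open in~\cite{WC18}. When $v$ is
comparable to $c$, these bounds differ by a factor of up to two. Moreover, the
lower bound never reaches one for $c\geq2$, so it does not tell us whether
replication is ever optimal.

Two properties of codes will matter. A code is
\emph{causal}~\cite[Definition~3]{WC18} if, for every $w\in P$, the content
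$\varphi_{i,P}$ can be computed from $\varphi_{i,P\setminus\{w\}}$ and version
$w$. This is what lets a server update its memory as versions arrive. A code is
\emph{separate} if $\varphi_{i,P}$ is a list of functions, one of each version
in $P$. The codes just mentioned have both properties. Let
\[
  \aall\leq\acau\leq\asep\leq 1
\]
be the lower limits, as $B\to\infty$, of the least cost of an arbitrary code, a
causal code, and a causal separate code.

Our first result locates the point at which coding stops helping:
\begin{align*}
  \asep&<1 &&\text{if } v\leq 1.691c-1,\\
  \asep&=1 &&\text{if } v\geq 1.7c,\\
  \acau&=1 &&\text{if } v\geq 3c,\\
  \aall&=1 &&\text{if } v\geq 8c \text{ and } n\geq 2c,
             \text{ or if } v\geq 8c^2 .
\end{align*}
The last two lines allow nonlinear coding across versions.

Our second result describes $\asep$ for all parameters. The greedy Egyptian
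expansion $\alpha=\frac1{t_1}+\frac1{t_2}+\cdots$ of $\alpha\in(0,1)$ is
obtained by repeatedly subtracting the largest unit fraction that fits. Put
$E(0)=0$ and
\[
  E(\alpha)=\sum_{l}\frac{1}{t_l-1},\qquad
  F(x)=\inf\{\alpha\in(0,1): E(\alpha)\geq x\},
\]
with $F(x)=1$ if the set is empty. We prove that
\[
  F(v/c)-\frac1{105}\;\leq\;\asep\;\leq\;F(v/c)+\frac1c .
\]
On infinitely many intervals of $v/c$ we find $\asep$ exactly. For example, it
is $\frac12$ throughout $0.7c\leq v<c$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on the storage cost as $c\to\infty$, rounded to three digits}
\label{tab}
\begin{tabular}{l|cccccc}
$v/c$ & 0.6 & 0.8 & 1.25 & 1.5 & 1.69 & 1.7\\ \hline
Lower bound of \cite{Kh15,WC18} (all codes)
  & 0.375 & 0.444 & 0.556 & 0.600 & 0.628 & 0.630\\
Proposition~\ref{p:sep} (causal separate codes)
  & 0.424 & 0.500 & 0.700 & 0.833 & 0.993 & 1\\
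Code of Proposition~\ref{p:alg}
  & 0.424 & 0.500 & 0.700 & 0.833 & 0.999 & 1\\
Code of \cite{WC18} & 0.500 & 0.500 & 1 & 1 & 1 & 1
\end{tabular}
\end{table}

Our lower bounds build on the idea of~\cite{Kh15} of deleting versions from
profiles until nothing can be decoded. Related counting arguments appear
in~\cite{WC18,CWL16}. The main new point is the choice of what to delete. For
separate codes, causality is a substitutability condition like that of Kelso and
Crawford~\cite{KC82}, and our procedure is a form of deferred
acceptance~\cite{GS62}. We analyze it by adapting the weight function for
First-Fit bin packing of Johnson et al.~\cite{JD74}, which is the source of the
constant $1.7$. The constant $1.691\ldots$ is that of harmonic bin
packing~\cite{LL85}.

\section{Lower Bound}

This section concerns causal separate codes. For $0<\beta<\frac12$, write
\begin{equation}\label{e:beta}
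  \beta=\frac1t+\delta,\qquad t=\lceil 1/\beta\rceil\geq 3,\qquad
  0\leq\delta<\frac1{t(t-1)},
\end{equation}
and define
\[
  \bar E(\beta)=\frac1{t-1}+\frac{\delta}{1-\delta},\qquad
  \bar E\big(\tfrac12\big)=1,\qquad
  \bar E\big(\tfrac12+\beta\big)=1+\bar E(\beta).
\]

\begin{proposition}\label{p:sep}
For any $n\geq c$ and any $B$, a causal separate code of cost at most
$\alpha\in(0,1)$ satisfies $v\leq c\,\bar E(\alpha)$.
\end{proposition}

Call a server a \emph{holder} of each version in its profile. Its \emph{share}
of such a version is $\frac1B\log_2$ of the number of values taken by the
function that it stores of that version. The shares of a server add up to at
most $\alpha$. For $c$ servers with given profiles, the \emph{deficit} of a
version is one minus the sum of its shares.

\begin{lemma}\label{l:stable}
Under the assumptions of Proposition~\ref{p:sep}, there are profiles for $c$
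servers such that every version has a holder, has a deficit $d>0$, and has a
share of at least $d$ at each of its holders.
\end{lemma}

\begin{proof}
We make two observations. First, deleting a version $u$ from a profile cannot
decrease the share of another version $w$. To see this, fix the values of all
versions other than $w$. By causality, what was stored of $w$ before the
deletion is a function of what is stored of $w$ after it.

Second, if all deficits are positive, the profiles have no common version.
Indeed, each version then has two distinct values on which all its stored
functions agree. The client sees the same contents for all $2^v$ combinations of
these values. Whatever it outputs, there is a combination in which no version
has that value.

Now give all the versions to each of $c$ servers. While the shares of some
version add up to at least one, delete that version from a holder with the
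smallest share of it. When this stops, all deficits are positive. So no version
is common, and every version has been deleted at least once.

Consider the last deletion of a version $w$, and let $\theta\leq\alpha<1$ be the
deleted share. The remaining shares of $w$ are each at least $\theta$, and add
up to at least $1-\theta>0$. From then on, the holders of $w$ stay the same and
their shares do not decrease. Hence the final deficit of $w$ is at most
$\theta$, and its final shares are at least $\theta$.
\end{proof}

We will weight the shares so that every version collects at least one and every
server supplies at most $\bar E(\alpha)$. With $t$ and $\delta$ as
in~\eqref{e:beta}, let
\[
  g(a)=\min\Big\{\max\{a-\delta,0\},\ \frac1t-\delta\Big\},\qquad
  \omega(a)=\frac{1}{1-\delta}\Big(a+\frac{g(a)}{t-1}\Big).
\]
The function $\omega(a)-a$ is nonnegative and nondecreasing for $a\geq0$, and
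$\omega(\frac1t)=\frac1{t-1}$. Also $g(a)\leq(1-t\delta)a$, which gives
$\omega(a)\leq\frac{t}{t-1}a\leq\frac32a$.

\begin{lemma}\label{l:weight}
(a) If $a_1,\ldots,a_j\geq0$ add up to at most $\beta$, then
$\sum\omega(a_i)\leq\bar E(\beta)$.

(b) If $0<d\leq a_i<\frac1{t-1}$ for $1\leq i\leq j$, where $j\geq1$, and
$\sum a_i=1-d$, then $\sum\omega(a_i)\geq1$.
\end{lemma}

\begin{proof}
(a) We have $\sum g(a_i)\leq\frac1t-\delta$. This is clear if at most one $a_i$
exceeds $\delta$, and otherwise $\sum g(a_i)\leq\beta-2\delta=\frac1t-\delta$.
Therefore
\[
  \sum\omega(a_i)\leq\frac1{1-\delta}
  \Big(\frac1t+\delta+\frac{1/t-\delta}{t-1}\Big)=\bar E(\beta).
\]

(b) The $j+1$ numbers $d,a_1,\ldots,a_j$ add up to one and are less than
$\frac1{t-1}$, so $j\geq t-1$. As $d$ is the smallest, $d\leq\frac1t$, and
hence $g(d)\geq d-\delta$. Therefore
\begin{equation}\label{e:col}
  \sum\omega(a_i)\geq\frac{1-d+g(d)}{1-\delta}\geq1 .
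\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sep}]
Take the profiles of Lemma~\ref{l:stable}. If $\alpha<\frac12$, set
$\beta=\alpha$ and give each share $a$ the weight $\omega(a)$. By
Lemma~\ref{l:weight}, the total weight is at least $v$ and at most
$c\bar E(\alpha)$.

Now let $\alpha=\frac12+\beta$ with $\beta>0$. The case $\alpha=\frac12$ follows
by letting $\beta\to0$. Put $m=t(t-1)$. Call a server \emph{heavy} if it has a
share of at least $\frac12$, and \emph{light} otherwise. Assign weights as
follows.
\begin{itemize}
\item At a heavy server, the share that is at least $\frac12$ has weight one.
Every other share $a$ has weight $\omega(a)$.
\item At a light server, a share $a$ has weight $\frac32a$. If
$a\geq\frac1{t-1}$, we call the share \emph{large} and add $\frac1m$ to its
weight. Large shares exist only if $t\geq4$.
\end{itemize}

\emph{Every server supplies at most $1+\bar E(\beta)$.} For a heavy server this
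is Lemma~\ref{l:weight}(a). For a light server, note that
$\bar E(\beta)\geq\frac1{t-1}+\delta=\beta+\frac1m$. If $t=3$, the server
supplies at most $\frac34+\frac32\beta\leq1+\beta$. If $t\geq4$, the number of
its large shares is at most $\alpha(t-1)<\frac{t+1}2$, hence at most $\frac t2$.
It then supplies at most
\[
  \frac34+\frac32\beta+\frac1{2(t-1)}
  <\frac34+\beta+\frac1{t-1}
  =\frac34+\frac1t+\beta+\frac1m\leq1+\bar E(\beta).
\]

\emph{Every version collects at least one.} Fix a version, with deficit $d$. We
may assume that all its shares are below $\frac12$. Then it has at least two
holders, so $d\leq\frac13$. If all its holders are light, it collects at least
$\frac32(1-d)\geq1$.

Suppose that some holder is heavy, so that $d\leq\beta<\frac1{t-1}$. Each share
$a$ of the version has weight at least $\omega(a)\geq a$, and the shares that
are not large are below $\frac1{t-1}$. If no share is large, we apply
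Lemma~\ref{l:weight}(b). If the large shares add up to at least $\frac2{t-1}$,
the version collects at least $1-d+\frac1{t-1}>1$.

In the remaining case, $t\geq4$ and there is exactly one large share $a$, with
$a<\frac2{t-1}$. If there are $j$ other shares, then $1<\frac{2+1+j}{t-1}$, so
$j\geq t-3$. If $d\geq\frac1t$, each of these $j$ shares has a weight that
exceeds its size by at least $\omega(\frac1t)-\frac1t=\frac1m$. The version then
collects at least
\[
  1-d+\frac{t-3}{m}+\frac1{2(t-1)}+\frac1m\;\geq\;1-d+\frac tm\;>\;1 .
\]
If $d<\frac1t$, we use $a\geq\frac1{t-1}$ and $t\geq 4$ to get
\[
  \frac1{1-\delta}\Big(a+\frac{2g(d)}{t-1}\Big)
  \leq\frac{1+2/t-2\delta}{1-\delta}\,a
  \leq\Big(1+\frac2t\Big)a\leq\frac32a .
\]
So the weight of the large share covers two terms $\frac{g(d)}{t-1}$, and the
weight of each other share covers one. As $j+2\geq t-1$, the version collects at
least $\frac{1-d+g(d)}{1-\delta}\geq1$, as in~\eqref{e:col}.

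Counting the total weight in both ways gives
$v\leq c(1+\bar E(\beta))=c\bar E(\alpha)$.
\end{proof}

\section{A Simple Near-Optimal Algorithm}

\subsection{The Algorithm}

The algorithm runs several latest-only schemes side by side, each on its own
block of versions, and spends any unused space on the oldest versions. Giving
unused space to a single oldest version is an idea of~\cite{WC18}.

\begin{proposition}\label{p:alg}
If $\alpha\in(0,1)$ and $v\leq cE(\alpha)-\alpha$, then $\asep\leq\alpha$ for
every $n\geq c$.
\end{proposition}

\begin{proof}
Let $t_1,t_2,\ldots$ be the greedy denominators of $\alpha$, and put
\[
  k_l=\Big\lfloor\frac{c-1}{t_l-1}\Big\rfloor\quad(l\geq1),\qquad
  k_0=\Big\lfloor c\alpha-\sum_{l\geq1}\frac{k_l(t_l-1)}{t_l}\Big\rfloor\geq0 .
\]
Only finitely many $k_l$ are nonzero. Since $k_l\geq\frac c{t_l-1}-1$ for
$l\geq 1$,
\[
  \sum_{l\geq0}k_l
  =\Big\lfloor c\alpha+\sum_{l\geq1}\frac{k_l}{t_l}\Big\rfloor
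  \geq\lfloor cE(\alpha)-\alpha\rfloor\geq v .
\]
Split the versions into blocks $V_0,V_1,\ldots$ with $|V_l|\leq k_l$, where
$V_0$ consists of the oldest versions. A server with profile $P$ divides its
space as follows.
\begin{itemize}
\item For each $l\geq1$ such that $P$ meets $V_l$, it gives the share
$\frac1{t_l}$ to the latest version in $P\cap V_l$.
\item Let $\lambda(P)$ be what remains of $\alpha$. It gives the share
$\lambda(P)/k_0$ to every version in $P\cap V_0$.
\end{itemize}
All other shares are zero. The shares add up to at most $\alpha$, and the share
of a received version never increases when another version arrives.

To realize the shares, view each version as a polynomial of degree less than $K$
over a binary extension field with at least $nK$ elements. Give the servers
disjoint lists of $K$ evaluation points. For a share $a$, a server stores the
first $\lceil aK\rceil$ evaluations on its list. This code is separate. It is
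causal, because old versions only need to be truncated. Its cost is at most
$\alpha+v/K$, which tends to $\alpha$ as $K\to\infty$. A version can be decoded
whenever its shares add up to at least one.

Consider $c$ servers whose latest common version is $u$. Suppose that $u\in V_l$
with $l\geq1$. Every one of these servers gives $\frac1{t_l}$ to a version in
$V_l$ that is not older than $u$. Since $c>k_l(t_l-1)$, some $t_l$ of them
choose the same version, which can then be decoded.

Suppose that $u\in V_0$. If a version outside $V_0$ can be decoded, we are done,
as it is later than $u$. Otherwise, at most $k_l(t_l-1)$ of the profiles meet
$V_l$, for each $l\geq1$. The values $\lambda(P)$ of the $c$ servers then add up
to at least $c\alpha-\sum_{l\geq1} k_l(t_l-1)/t_l\geq k_0$. So $u$ can be
decoded.
\end{proof}

\subsection{Comparison with the Lower Bound}

\begin{theorem}\label{t:main}
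For all $n\geq c\geq1$ and $v\geq1$, the optimal cost of causal separate codes
satisfies the following.
\begin{enumerate}
\item[(a)] $F(v/c)-\frac1{105}\leq\asep\leq F(v/c)+\frac1c$.
\item[(b)] If $k\geq2$ is an integer and
$\frac1k+\frac1{k^2+k-1}\leq\frac vc<\frac1{k-1}$, then $\asep=\frac1k$.
\item[(c)] If $v\leq1.691c-1$, then $\asep<1$. If $v\geq1.7c$, then $\asep=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $E(\alpha)-\alpha=\sum_l\frac1{t_l(t_l-1)}$ and
$\frac1{t_l}\leq\alpha$ for all $l$. Hence
\begin{equation}\label{e:excess}
  \frac1{t_1(t_1-1)}\leq E(\alpha)-\alpha\leq\frac{\alpha^2}{1-\alpha}.
\end{equation}
It follows that $E(\alpha)-\alpha$ is nondecreasing. Indeed, let
$\alpha<\alpha'$. After cancelling the initial terms that their expansions have
in common, we may assume that $\alpha<\frac1{t'}$, where $t'$ is the first
denominator of $\alpha'$. Then~\eqref{e:excess} gives
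$E(\alpha)-\alpha<\frac1{t'(t'-1)}\leq E(\alpha')-\alpha'$.

Next, $\bar E(\alpha)-E(\alpha)=\frac\delta{1-\delta}-E(\delta)$ for some
$\delta\in[0,\frac16)$. This is zero if $\delta=0$. Otherwise
$s=\lceil1/\delta\rceil\geq7$, and by~\eqref{e:excess},
\[
  \bar E(\alpha)-E(\alpha)\leq\frac{\delta^2}{1-\delta}-\frac1{s(s-1)}
  <\frac{2}{s(s-1)(s-2)}\leq\frac1{105}.
\]
If a causal separate code has cost $\alpha<1-\frac1{105}$, then
Proposition~\ref{p:sep} gives
$v/c\leq E(\alpha)+\frac1{105}\leq E(\alpha+\frac1{105})$. Thus
$F(v/c)\leq\alpha+\frac1{105}$, which is trivial for larger $\alpha$.
Conversely, suppose that $E(\alpha)\geq v/c$. If $\alpha+\frac1c<1$, then
$cE(\alpha+\frac1c)\geq v+1$, and Proposition~\ref{p:alg} gives
$\asep\leq\alpha+\frac1c$. If $\alpha+\frac1c\geq1$, or if no such $\alpha$
exists, replication gives the upper bound.

(b) A cost below $\frac1k$ is at most some $\alpha\in[\frac1{k+1},\frac1k)$. For
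such $\alpha$ we have $\bar E(\alpha)<\frac1k+\frac1{k^2+k-1}$, so
Proposition~\ref{p:sep} rules it out. The latest-only scheme attains $\frac1k$,
because $c>v(k-1)$.

(c) For the first claim, apply Proposition~\ref{p:alg} to
$\alpha=\frac12+\frac13+\frac17+\frac1{43}+\frac1{1807}<1$, which has
$E(\alpha)=1+\frac12+\frac16+\frac1{42}+\frac1{1806}>1.691$. For the second,
every $\alpha\in[\frac56,1)$ has $\bar E(\alpha)<1+\frac12+\frac15$.
\end{proof}

\section{Extension to General Codes}

We now allow coding across versions. Shares are no longer defined, and the
version that the client outputs may depend on the values of the versions. We
remove this dependence first.

Fix a code. A \emph{state} is a choice of $c$ servers and of profiles for them
that have a common version. The number $N$ of states does not depend on $B$. For
each tuple of values, record in every state the least index of a version whose
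value equals the client's output. At least $2^{vB}/v^N$ tuples have the same
record. Let $X=(X_1,\ldots,X_v)$ be uniform on these tuples, and put
$\kappa=N\log_2v$. We write $X_R$ for the versions in a set $R$, and $X_{-w}$
for all versions except $w$. Then:
\begin{itemize}
\item[(P1)] $H(X)\geq vB-\kappa$, and hence $H(X_w\mid X_{-w})\geq B-\kappa$ for
every $w$.
\item[(P2)] In every state, the contents $Y$ of the $c$ servers satisfy
$H(X_w\mid Y)=0$ for some $w$.
\end{itemize}

\begin{proposition}\label{p:cau}
If $v\geq3c$, every causal code has $A\geq B-\kappa$. In particular, $\acau=1$.
\end{proposition}

\begin{proof}
Suppose that $A<B-\kappa$. Give all the versions to each of $c$ servers. Let
$Y=(Y_1,\ldots,Y_c)$ denote their current contents, and let $Y_{-i}$ omit
server $i$.

While there is a common version, use (P2) to choose $w$ with $H(X_w\mid Y)=0$.
This version has at least two holders, since otherwise
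$H(X_w\mid Y)\geq B-\kappa-A>0$. Choose any holder $i$, and let $Y'$ be the
contents that would result from deleting $w$ from its profile. If
\begin{equation}\label{e:test}
  H(X_w\mid Y')\leq B/2,
\end{equation}
carry out this deletion. Otherwise, delete $w$ from all the other holders, and
say that $i$ \emph{owns} $w$. An owned version has one holder, so it is never
chosen again.

We claim that a server owns at most one version. Suppose that~\eqref{e:test}
fails. Since $X_w$ is a function of $(Y',Y_i)$, we have $H(Y_i\mid Y_i')>B/2$.
Now $Y_i'$ is a function of $X_{-w}$, and by causality $Y_i$ is a function of
$(Y_i',X_w)$. So (P1) gives
\[
  H(Y_i\mid Y_i')-H(Y_i\mid X_{-w})=I(Y_i;X_{-w}\mid Y_i')
  \leq I(X_w;X_{-w}\mid Y_i')\leq\kappa .
\]
Thus $H(Y_i\mid X_{-w})>B/2-\kappa$. This stays true when other versions are
deleted from server $i$, because its old content is a function of its new
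content and $X_{-w}$. Suppose that a later step chooses a version $u$ and the
same holder $i$. At that step, $(Y_{-i},X_u)$ is a function of $X_{-w}$, so
\[
  H(X_u\mid Y')\leq H(X_u\mid Y_{-i})=I(X_u;Y_i\mid Y_{-i})
  \leq A-H(Y_i\mid X_{-w})<B/2 .
\]
The test~\eqref{e:test} is therefore passed, which proves the claim.

When the process ends, every version has been deleted from some server. Let $Y$
be the final contents, and let $L(w)$ be the set of versions whose last deletion
came after that of $w$. By causality, the contents just after the last deletion
of $w$ are a function of $(Y,X_{L(w)})$. Hence $H(X_w\mid Y,X_{L(w)})\leq B/2$,
unless $w$ is one of the at most $c$ owned versions. By the chain rule,
\[
  vB-\kappa\leq H(Y)+\sum_wH(X_w\mid Y,X_{L(w)})\leq cA+(v+c)\frac B2 .
\]
As $cA+\kappa<cB$, this gives $v<3c$, a contradiction.
\end{proof}

Without causality, a deletion may change the content of a server arbitrarily. We
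therefore never modify a profile once it is chosen. Instead, we choose profiles
in decreasing order of how much of the content is due to a single version, and
we find a common version only at the end.

\begin{proposition}\label{p:all}
Suppose that $v\geq8c$ and $n\geq2c$, or that $v\geq8c^2$. Then every code has
$A\geq B-2\kappa$. In particular, $\aall=1$.
\end{proposition}

\begin{proof}
Suppose that $A<B-2\kappa$. We maintain a set $R$ of versions and a list of
accepted pairs $(i,P)$, each consisting of a server and a nonempty profile. Let
$Y$ be the list of their contents. Initially, $R$ contains all the versions and
the list is empty. A rule, specified below, says which pairs are
\emph{admissible}. For now we need only two facts about it: admissible pairs have
$P\subseteq R$, and the set of admissible pairs never grows.

While there is an admissible pair, choose an admissible $(i,P)$ and a version
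$w\in P$ that maximize
\[
  h=H(Z\mid X_{-w}),\qquad\text{where } Z=\varphi_{i,P}(X_P).
\]
Then take one of two steps.
\begin{itemize}
\item \emph{Discard.} If some $u\in R$ has
$H(X_u\mid Y,Z,X_{R\setminus\{u\}})=0$, remove one such $u$ from $R$. The pair
is not accepted.
\item \emph{Accept.} Otherwise, accept the pair, append $Z$ to $Y$, and remove
$w$ from $R$.
\end{itemize}
The number $s=A-h$ is nonnegative, and it never decreases from one step to the
next.

\emph{No version is determined by the final $Y$.} At all times,
\[
  H(X_u\mid Y,X_{R\setminus\{u\}})>0\qquad\text{for every } u\in R .
\]
This holds initially by (P1). It is checked before $Z$ is appended, and it is
preserved when $R$ shrinks. After $u$ is removed from $R$, everything appended
to $Y$ is a function of the versions that remained in $R$. Hence
$H(X_u\mid Y)>0$ at the end, for every version $u$.

\emph{There are no more discards than acceptances.} Consider
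\[
  \Phi=|R|\,B-H(X_R\mid Y).
\]
It is always nonnegative, and initially it is at most $\kappa$. In a discard,
\[
  H(X_u\mid Y,X_{R\setminus\{u\}})\leq H(Z\mid X_{R\setminus\{u\}})
  \leq H(Z\mid X_{-u})+\kappa\leq h+\kappa .
\]
The middle inequality holds because $Z$ is a function of $X_R$, so that
\[
  I(Z;X_{-u}\mid X_{R\setminus\{u\}})\leq
  I(X_u;X_{-u}\mid X_{R\setminus\{u\}})\leq\kappa .
\]
Thus a discard decreases $\Phi$ by at least $B-h-\kappa>s+\kappa$. In an
acceptance,
\[
  H(X_w\mid Z,X_{R\setminus\{w\}})
  =H(X_w\mid X_{R\setminus\{w\}})-H(Z\mid X_{R\setminus\{w\}})\leq B-h,
\]
and therefore
\begin{align*}
  H(X_{R\setminus\{w\}}\mid Y,Z)
  &=H(X_R\mid Y,Z)-H(X_w\mid Y,Z,X_{R\setminus\{w\}})\\
  &\geq H(X_R\mid Y)-A-(B-h).
\end{align*}
Thus an acceptance increases $\Phi$ by at most $s$.

Suppose that discards outnumber acceptances at some time, and stop at the first
such time. Every nonempty final segment of the steps so far has more discards
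than acceptances. So each acceptance can be matched with its own later discard,
whose value of $s$ is at least as large. In total $\Phi$ has then dropped by more
than $\kappa$, which is impossible. We conclude that if $m$ pairs are accepted,
then $|R|\geq v-2m$ at the end.

It remains to choose the rule so that $c$ of the accepted pairs form a state.
This contradicts (P2), since no version is determined by $Y$.

Suppose first that $n\geq2c$ and $v\geq8c$. Fix $2c$ servers and a set $U$ of
$8c$ versions. Call $(i,P)$ admissible if $i$ is one of these servers and is in
no accepted pair, $P\subseteq R\cap U$, and $|P|\geq4c$. Then $m\leq2c$, so
$|R\cap U|\geq4c$ at the end. Hence the process stops only when all $2c$ servers
have been used. The sizes of their profiles add up to at least $8c^2$. So one of
the $8c$ versions in $U$ lies in at least $c$ profiles, which gives a state.

Suppose instead that $v\geq8c^2$. Fix $c$ servers. Call $(i,P)$ admissible if
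$i$ is one of them, $P\subseteq R$, $|P|\geq4c$, and $P$ is disjoint from all
profiles already accepted for $i$. Then $m\leq c\cdot\frac v{4c}=\frac v4$, so
$|R|\geq\frac v2\geq4c^2$ at the end. At that point, for each server, fewer than
$4c$ versions of $R$ lie outside its accepted profiles. So some version lies in
an accepted profile of each of the $c$ servers, which again gives a state.
\end{proof}

\section{Conclusion}

For long messages and $n\geq2c$, replication becomes exactly optimal in the
extended problem at a number of versions that is linear in $c$. This number lies
between $1.691c-1$ and $8c$. For causal separate codes, $v\geq1.7c$ already
suffices, and below that point a simple block algorithm comes within
$\frac1{105}+\frac1c$ of the optimal cost.

Two questions remain. We have not closed the gap of $\frac1{105}$, which
accounts for the difference between $1.691$ and $1.7$. We also do not know
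whether a code that is not causal, or not separate, can fall below the
staircase $F$.

\begin{thebibliography}{10}

\bibitem{WC14b}
Z.~Wang and V.~R. Cadambe, ``On multi-version coding for distributed storage,''
in \emph{Proc. Allerton Conf. Communication, Control, and Computing}, 2014.

\bibitem{WC18}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding---an information-theoretic
perspective of consistent distributed storage,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~6, 2018. arXiv:1506.00684.

\bibitem{WC14a}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding in distributed storage,'' in
\emph{Proc. IEEE Int. Symp. Information Theory}, 2014.

\bibitem{Kh15}
M.~Khabbazian, ``Multi-version coding,'' arXiv:1503.06479, 2015.

\bibitem{ZM18}
M.~Zorgui, R.~Mateescu, F.~Blagojevic, C.~Guyot, and Z.~Wang,
``Storage-efficient shared memory emulation,'' arXiv:1803.01098, 2018.

\bibitem{CWL16}
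V.~R. Cadambe, Z.~Wang, and N.~Lynch, ``Information-theoretic lower bounds on
the storage cost of shared memory emulation,'' in \emph{Proc. ACM PODC}, 2016.

\bibitem{KC82}
A.~S. Kelso and V.~P. Crawford, ``Job matching, coalition formation, and gross
substitutes,'' \emph{Econometrica}, vol.~50, no.~6, 1982.

\bibitem{GS62}
D.~Gale and L.~S. Shapley, ``College admissions and the stability of marriage,''
\emph{Amer. Math. Monthly}, vol.~69, no.~1, 1962.

\bibitem{JD74}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham,
``Worst-case performance bounds for simple one-dimensional packing algorithms,''
\emph{SIAM J. Comput.}, vol.~3, no.~4, 1974.

\bibitem{LL85}
C.~C. Lee and D.~T. Lee, ``A simple on-line bin-packing algorithm,''
\emph{J. ACM}, vol.~32, no.~3, 1985.

\end{thebibliography}

\end{document}
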